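# A SHORT PROOF OF SURROGATE DUALITY FOR SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the surrogate duality theorem of Kuroiwa, Lee and Suzuki. The theorem concerns set functions on an atomless finite measure space with separable $L_1$. A real-valued $w^*$-upper semicontinuous quasiconvex set function is minimized subject to finitely many real-valued convex constraints satisfying the Slater condition. The multiplier is obtained by separating the origin from one open convex subset of a Euclidean space.

*2010 Mathematics Subject Classification.* 26B25, 46N10, 49N15.

*Key words and phrases.* Quasiconvex set function, Morris sequence, surrogate duality.

## 1. Introduction

Convexity is usually a property of functions on a vector space. In some optimization problems, however, the unknown is a measurable set, and two sets have no convex combination in the ordinary sense. Morris [8] replaced the missing combination by a sequence of sets whose characteristic functions approach it in the weak* topology. This leads to convex and quasiconvex set functions, see [4, 6, 8, 13].

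Surrogate duality replaces a system of constraints by a single nonnegative combination of them. For functions on vector spaces, see [1–3, 7, 9, 11]. Kuroiwa, Lee and Suzuki [5, Theorem 3.1] established it in Morris's setting, for a $w^*$-upper semicontinuous quasiconvex objective and finitely many convex constraints with a Slater point. Their proof is the only one of this theorem that we know. A counterpart for a different notion of convex set function appears in [12].

In this paper, we reprove the theorem of [5] with the same assumptions and the same conclusion. The general plan, to separate in the space of constraint values and then move towards the Slater point, goes back to Luenberger [7] and is also followed in [5]. Separating a point from a strict level set is likewise a familiar device of quasiconvex duality, see [3, 9]. The simplification comes from two observations.

- If the set to be separated is defined by *strict* inequalities, these absorb the errors of Morris's approximation. The set is then open and convex, so the separation is strict from the start.
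- The Slater condition puts a *positive multiple* of each relevant constraint vector into this open set. The separating inequality is homogeneous, so it gives the theorem directly.

Section 2 contains the definitions and the standard facts that we use. Section 3 contains the proof and a comparison with [5].

## 2. Preliminaries

Throughout, $(X,\mathcal A,\nu)$ is an atomless finite measure space with $L_1(X,\mathcal A,\nu)$ separable. The characteristic function $\chi_\Omega$ of $\Omega\in\mathcal A$ is regarded as an element of $L_\infty$ with the weak* topology. For $x,y\in\mathbb R^m$, we write $x\le y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x_i<y_i$ for all $i$.

By Morris [8], for any $\alpha\in[0,1]$ and $\Omega,\Lambda\in\mathcal A$ there are sequences $\{\Omega_n\}$ and $\{\Lambda_n\}$ in $\mathcal A$ with
$$\chi_{\Omega_n}\xrightarrow{w^*}(1-\alpha)\chi_{\Omega\setminus\Lambda},\qquad \chi_{\Lambda_n}\xrightarrow{w^*}\alpha\chi_{\Lambda\setminus\Omega},$$
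such that $\Gamma_n=\Omega_n\cup\Lambda_n\cup(\Omega\cap\Lambda)$ satisfies
$$\chi_{\Gamma_n}\xrightarrow{w^*}(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda .$$
Any such $\{\Gamma_n\}$ is called a *Morris sequence* for $(\alpha,\Omega,\Lambda)$.

**Definition 2.1.** [6, 8] A function $F:\mathcal A\to\mathbb R$ is *convex* if, for all $(\alpha,\Omega,\Lambda)\in[0,1]\times\mathcal A\times\mathcal A$, every Morris sequence for $(\alpha,\Omega,\Lambda)$ has a subsequence $\{\Gamma_{n_k}\}$ with
$$\limsup_{k\to\infty}F(\Gamma_{n_k})\le(1-\alpha)F(\Omega)+\alpha F(\Lambda).$$
It is *quasiconvex* if the same holds with $\max\{F(\Omega),F(\Lambda)\}$ on the right-hand side.

**Definition 2.2.** [4, 5] A function $F:\mathcal A\to\mathbb R$ is *$w^*$-upper semicontinuous* ($w^*$-usc) if $\limsup_j F(\Omega_j)\le F(\Omega)$ for every $\Omega\in\mathcal A$ and every net $\{\Omega_j\}$ in $\mathcal A$ with $\chi_{\Omega_j}\xrightarrow{w^*}\chi_\Omega$.

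This is ordinary upper semicontinuity for the topology that $\mathcal A$ inherits from $L_\infty$, so strict level sets are open in that topology. Explicitly, if $F(\Omega)<\mu$, there is a $w^*$-open set $U\ni\chi_\Omega$ such that $F(\Gamma)<\mu$ whenever $\chi_\Gamma\in U$.

One Morris sequence can serve finitely many functions at once. This observation is also used in [5].

**Lemma 2.3.** *Let $F:\mathcal A\to\mathbb R$ be quasiconvex and let $G_1,\dots,G_m:\mathcal A\to\mathbb R$ be convex. For any $\alpha\in[0,1]$ and $\Omega,\Lambda\in\mathcal A$, there is a Morris sequence $\{\Gamma_n\}$ for $(\alpha,\Omega,\Lambda)$ such that*
$$\limsup_{n\to\infty}F(\Gamma_n)\le\max\{F(\Omega),F(\Lambda)\}$$
*and*
$$\limsup_{n\to\infty}G_i(\Gamma_n)\le(1-\alpha)G_i(\Omega)+\alpha G_i(\Lambda)\qquad(i=1,\dots,m).$$

*Proof.* Take any Morris sequence and apply Definition 2.1 to $F,G_1,\dots,G_m$ in turn. Each extracted subsequence is again a Morris sequence, and extraction does not increase an upper limit. ∎

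We also need the separation theorem in the following form.

**Theorem 2.4.** [10, Theorem 11.2] *If $B\subset\mathbb R^m$ is nonempty, open and convex, and $0\notin B$, then there is $\lambda\in\mathbb R^m$ with $\langle\lambda,z\rangle>0$ for all $z\in B$.*

## 3. Surrogate duality

Write $G=(G_1,\dots,G_m)$. The problem under consideration is
$$\begin{cases}\text{minimize } F(\Omega),\\ \text{subject to } \Omega\in\mathcal A,\ G(\Omega)\le0.\end{cases}$$

**Theorem 3.1.** [5] *Let $F:\mathcal A\to\mathbb R$ be $w^*$-usc and quasiconvex, let $G_1,\dots,G_m:\mathcal A\to\mathbb R$ be convex, and put $\mathcal S=\{\Omega\in\mathcal A\mid G(\Omega)\le0\}$. Suppose that $G(\Omega_1)<0$ for some $\Omega_1\in\mathcal A$. Then*
$$\inf_{\Omega\in\mathcal S}F(\Omega)=\max_{\lambda\in\mathbb R^m_+}\ \inf\{F(\Omega)\mid \Omega\in\mathcal A,\ \langle\lambda,G(\Omega)\rangle\le0\}.$$

*Proof.* Put $\mu=\inf_{\mathcal S}F$ and $\mathcal C=\{\Omega\in\mathcal A\mid F(\Omega)<\mu\}$. For every $\lambda\in\mathbb R^m_+$, the infimum on the right is taken over a family containing $\mathcal S$, so it is at most $\mu$. It equals $\mu$ if
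$$\langle\lambda,G(\Omega)\rangle>0\quad\text{for all }\Omega\in\mathcal C.\tag{3.1}$$
Thus it suffices to find $\lambda\in\mathbb R^m_+$ satisfying (3.1). If $\mathcal C$ is empty, take $\lambda=0$. Otherwise let
$$B=\{z\in\mathbb R^m\mid G(\Omega)<z\text{ for some }\Omega\in\mathcal C\}.$$

The set $B$ is nonempty and open, being a union of open orthants, and $0\notin B$ because $\mathcal C\cap\mathcal S=\emptyset$. It is also convex. Indeed, let $G(\Omega)<x$ and $G(\Lambda)<y$ with $\Omega,\Lambda\in\mathcal C$, and let $\alpha\in[0,1]$. For large $n$, the sets of Lemma 2.3 satisfy $F(\Gamma_n)<\mu$ and $G(\Gamma_n)<(1-\alpha)x+\alpha y$. Hence $(1-\alpha)x+\alpha y\in B$.

By Theorem 2.4, there is $\lambda\in\mathbb R^m$ with
$$\langle\lambda,z\rangle>0\quad\text{for all }z\in B,\tag{3.2}$$
and $\lambda\in\mathbb R^m_+$ because $B+\mathbb R^m_+\subset B$.

Now fix $\Omega\in\mathcal C$. As $F$ is $w^*$-usc, there is a $w^*$-open set $U\ni\chi_\Omega$ such that $\chi_\Gamma\in U$ implies $\Gamma\in\mathcal C$. Choose $\alpha\in(0,1)$ so small that $(1-\alpha)\chi_\Omega+\alpha\chi_{\Omega_1}\in U$, and apply Lemma 2.3 to $(\alpha,\Omega,\Omega_1)$. For large $n$ we have $\chi_{\Gamma_n}\in U$ and, since $\alpha G(\Omega_1)<0$,
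$$G(\Gamma_n)<(1-\alpha)G(\Omega).$$
Therefore $(1-\alpha)G(\Omega)\in B$, and (3.2) gives (3.1). ∎

**Remark 3.2.** The proof in [5] uses the set
$$A=\{z\in\mathbb R^m\mid G(\Omega)\le z\text{ for some }\Omega\in\mathcal C\}$$
and has three stages.

1. The closure of $A$ is shown to be convex, by approximating two of its points from $A$ and tracking the errors along a Morris sequence.
2. This closure is separated from the nonpositive orthant, which gives only $\langle\lambda,z\rangle\ge0$ on $A$.
3. Equality is excluded by contradiction. A segment of points outside $A$ is constructed, and from it a net of sets on which $F\ge\mu$.

With $B$ in place of $A$, no closure or error estimate is needed, and stages 1 and 2 reduce to one application each of Lemma 2.3 and Theorem 2.4. Stage 3 is replaced by the inclusion $(1-\alpha)G(\Omega)\in B$. The only outside results used are the existence of Morris sequences and finite-dimensional separation, both of which [5] also uses.
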